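\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\title{A short proof of the sharp lower bound\\ for maxima of Rademacher averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Abs}[1]{\left|#1\right|}
\newcommand{\Set}[1]{\left\{#1\right\}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\begin{document}
\maketitle

\begin{abstract}
For independent Rademacher variables $\epsilon_{ij}$, Chang showed with computer assistance that
\[
\Eb\max_{1\leq j\leq p}\Abs{\frac1n\sum_{i=1}^n\epsilon_{ij}}
\geq\min\Set{\frac{255}{256},\frac{1}{\sqrt{2\log2}}\sqrt{\frac{\log(2p)}{n}}},
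\qquad n,p\geq1.
\]
We give a short, self-contained proof that can be checked by hand. It is an induction on $p$, based on an inequality for the gap between the two largest absolute averages. It also shows that equality holds only at $(n,p)=(2,1)$ and $(2,8)$.
\end{abstract}

\section{Introduction}

Let $\epsilon_{ij}$, $i,j\geq1$, be independent uniform random signs. For a fixed $n\geq1$, write
\[
S_j=\sum_{i=1}^n\epsilon_{ij},\qquad M_p=\Eb\max_{1\leq j\leq p}|S_j|.
\]
The sub-Gaussian maximal inequality gives $M_p/n\leq\min\{1,\sqrt{2\log(2p)/n}\}$; see \citet{BLM}. We are concerned with the reverse estimate
\begin{equation}\label{eq:form}
M_p/n\geq\min\Set{c,\,C\sqrt{\log(2p)/n}},\qquad n,p\geq1.
\end{equation}
For $p=1$, the Khintchine inequality with its best constant \citep{Szarek,Haagerup} yields $C=1/\sqrt{2\log2}$. For general $p$, \citet{OP} obtained explicit bounds on the one-sided maximum when $n\geq7$ and $2\leq p\leq e^{n/3}$, with an additive loss. \citet{Chang} proved \eqref{eq:form} in full with $c=255/256$ and $C=1/\sqrt{2\log2}$, and showed that this pair is optimal.

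Chang's proof estimates the tails of $S_j$. In the main range $\log(2p)<n$, it treats $n\geq277$ by combining the binomial--normal comparison of \citet{ZS} with a sharp bound for Gaussian maxima and four numerically tuned parameters. The sample sizes $n\leq276$ are then verified by interval arithmetic on $2664$ intervals.

In this note we estimate the increment $M_p-M_{p-1}$ instead. The tools are the ratio of consecutive binomial coefficients and the Cauchy--Schwarz inequality. One induction covers every $n\geq3$, so neither a normal approximation nor a computer verification is needed.

\section{Main results}

\begin{theorem}[\citealp{Chang}]\label{thm:main}
For all integers $n,p\geq1$,
\begin{equation}\label{eq:main}
\Eb\max_{1\leq j\leq p}\Abs{\frac1n\sum_{i=1}^n\epsilon_{ij}}
\geq\min\Set{\frac{255}{256},\frac{1}{\sqrt{2\log2}}\sqrt{\frac{\log(2p)}{n}}}.
\end{equation}
Equivalently, $M_p\geq\min\{255n/256,\sqrt{n\log_4(2p)}\}$.
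\end{theorem}

The new ingredient is the following inequality. It says that the expected maximum and its increment cannot both be small.

\begin{proposition}\label{prop:gap}
Let $n\geq1$ and $p\geq2$, and put $\Delta_p=p(M_p-M_{p-1})\geq0$. Then
\begin{equation}\label{eq:gap}
(M_p+\Delta_p)(M_p+n\Delta_p)\geq n^2.
\end{equation}
\end{proposition}

By a classical identity for order statistics \citep{DN}, $\Delta_p$ is the expected gap between the two largest of the $|S_j|$. Such gaps are commonly controlled through the hazard rate of a single observation, as in \citet{BT}. We use a lower bound on the mean overshoot of $S_1$ above a level (Lemma~\ref{lem:overshoot}), which is a binomial counterpart of the Mills ratio inequality of \citet{Sampford}. The use of Cauchy--Schwarz for Mills' ratio goes back to \citet{Birnbaum}. At level zero, our third-moment step is the one by which \citet[Section~5.2]{TT} prove Szarek's inequality. None of these results is assumed below.

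Chang observed that \eqref{eq:main} is an equality at $(n,p)=(2,1)$ and $(2,8)$, and deduced the optimality of the constants from these two examples. Our proof shows that there are no others.

\begin{corollary}\label{cor:equality}
Equality holds in \eqref{eq:main} if and only if $n=2$ and $p\in\{1,8\}$.
\end{corollary}

\section{Proofs}

Write $S=S_1$ and $x_+=\max\{x,0\}$. Since $(n-s)\Pb(S=s)=(n+s+2)\Pb(S=s+2)$, every function $f$ satisfies
\begin{equation}\label{eq:stein}
\Eb[(n-S)f(S+2)]=\Eb[(n+S)f(S)].
\end{equation}
This is Stein's identity for the symmetric binomial law; see \citet{DZ}. We will use the values $\log_25=2.321\ldots$ and $\log_27=2.807\ldots$\,.

\subsection{Proof of Theorem~\ref{thm:main}}

We begin by computing $M_1$ and $M_2$. Let $b_m$ be the mean absolute value of a sum of $2m$ independent signs. Taking $n=2m$ and $f(s)=\ind{s>0}$ in \eqref{eq:stein} gives de Moivre's formula $b_m=2m\binom{2m}{m}4^{-m}$. Hence
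\[
\frac{b_{m+1}}{b_m}=1+\frac1{2m}>\sqrt{\frac{m+1}{m}},
\]
so $b_m^2/m$ is strictly increasing. It equals $1$ at $m=1$ and $75/64$ at $m=3$.

Adding an independent sign to a nonzero integer does not change its mean absolute value, so $M_1=b_{\lceil n/2\rceil}$. The identity $2\max\{|x|,|y|\}=|x+y|+|x-y|$ gives $M_2=b_n$. Therefore
\begin{equation}\label{eq:base}
M_1^2\geq\frac n2=n\log_42\quad(n\geq1),
\qquad
M_2^2\geq\frac{75}{64}\,n>n\log_45\quad(n\geq3).
\end{equation}
The first inequality is the theorem for $p=1$. From now on $p\geq2$.

\paragraph{Case 1. $n\leq2$ or $p>3\cdot2^n$.}
As in \citet{Chang}, we use $\Pb(|S|=n)=2^{1-n}$, which gives
\begin{equation}\label{eq:allsigns}
M_p/n\geq1-(1-2^{1-n})^p.
\end{equation}
If $p>3\cdot2^n$, the right-hand side exceeds $1-e^{-6}>255/256$. It is also at least $255/256$ if $n=1$, or if $n=2$ and $p\geq8$. If $n=2$ and $2\leq p\leq7$, then
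\[
M_p^2\geq4(1-2^{-p})^2>4-2^{3-p}\geq4-\log_2(8/p)=2\log_4(2p).
\]
Here $\log_2(8/p)\geq2^{3-p}$ is clear for $p=2,3$, and for $4\leq p\leq7$ it follows from $\log_2(8/p)\geq1-p/8\geq2^{3-p}$.

\paragraph{Case 2. $n\geq3$ and $p\leq3\cdot2^n$.}
The induction is easier with $2p+1$ in place of $2p$, so we prove slightly more than is required.

\begin{proposition}\label{prop:induction}
If $n\geq3$ and $2\leq p\leq3\cdot2^n$, then $M_p\geq\sqrt{n\log_4(2p+1)}$.
\end{proposition}

\begin{proof}
Put $a_p=\sqrt{\log_4(2p+1)}$ and $d_p=p(a_p-a_{p-1})$. The sequence
\[
c_p=p(a_p^2-a_{p-1}^2)=\frac{p}{\log2}\operatorname{arctanh}\frac1{2p}
\]
is decreasing, by the power series of $\operatorname{arctanh}$. Hence so are $d_p=c_p/(a_p+a_{p-1})$ and $2a_pd_p=c_p+d_p^2/p$. From $a_2>1.077$ and $a_3<1.185$ we get $d_3<0.324$ and $a_3d_3<0.384$. Thus
\begin{equation}\label{eq:target}
d_p<\frac13\quad\text{and}\quad a_pd_p<\frac7{18}<\frac25,\qquad p\geq3.
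\end{equation}

The claim holds for $p=2$ by \eqref{eq:base}. Suppose that it first fails at some $p$ with $3\leq p\leq3\cdot2^n$, and write $a=a_p$ and $d=d_p$. Since $M_{p-1}\geq a_{p-1}\sqrt n$, we have
\begin{equation}\label{eq:failure}
M_p<a\sqrt n\quad\text{and}\quad\Delta_p<d\sqrt n.
\end{equation}

Assume first that $p\leq2^{n-2}$. Then $n\geq4$ and $2p+1\leq\frac9{16}2^n$, so $a^2\leq\frac n2-\log_2\frac43<\frac n2-\frac25$. By \eqref{eq:gap}, \eqref{eq:failure} and \eqref{eq:target},
\[
n<(a+d)(a+nd)=(a^2+ad)+n(ad+d^2)<\frac n2+n\left(\frac7{18}+\frac19\right)=n,
\]
a contradiction.

Assume next that $p>2^{n-2}$, so that $\lambda=p2^{1-n}$ lies in $[\frac12+2^{1-n},6]$. With probability $2^{1-n}$, independently of the earlier sums, $|S_p|$ equals $n$. Hence $\Delta_p\geq\lambda(n-M_{p-1})\geq\lambda(n-M_p)$, and \eqref{eq:failure} gives $d>\lambda(\sqrt n-a)$. Now
\[
\lambda(n-a^2)=\lambda\left(\frac n2-\log_4(\lambda+2^{-n})\right)
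\]
is concave in $\lambda$. At the left endpoint we have $\lambda+2^{-n}<1$, so its value is at least $n/4+n2^{-n}\geq9/8$. At $\lambda=6$ its value is at least $6\log_2(8/7)>9/8$. Thus $\lambda(n-a^2)\geq9/8$ throughout. Since $a^2>(n-1)/2\geq n/3$,
\[
ad>\lambda a(\sqrt n-a)=\frac{\lambda(n-a^2)}{1+\sqrt n/a}\geq\frac{9/8}{1+\sqrt3}>\frac25,
\]
which contradicts \eqref{eq:target}.
\end{proof}

To complete the proof of Theorem~\ref{thm:main}, it remains to establish \eqref{eq:gap}.

\subsection{Proof of Proposition~\ref{prop:gap}}

For a possible value $w$ of $|S|$, that is, for $0\leq w\leq n$ with $w\equiv n\pmod 2$, define
\[
q(w)=\Pb(S>w)+\tfrac12\Pb(S=w),\qquad g(w)=\frac{\Eb(S-w)_+}{q(w)}.
\]
Thus $g(w)$ is the mean overshoot above $w$, with the atom at $w$ given half its weight. The factor $\frac12$ will account for ties at the maximum.

\begin{lemma}\label{lem:overshoot}
For every such $w$,
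\[
\bigl(w+2g(w)\bigr)\bigl(w+(n+1)g(w)\bigr)\geq n^2.
\]
\end{lemma}

\begin{proof}
The case $w=n$ is trivial. Let $w<n$, and put
\[
R=(S-w)_+,\qquad r=\frac{\Eb R^2}{\Eb R},\qquad g=g(w),\qquad T=w+(n+1)g.
\]
Apply \eqref{eq:stein} to $f(s)=(s-w)_+$, to $f(s)=(s-w-2)_+$, and to their product. Since $S-w$ is even, the pair $(f(S+2),f(S))$ equals, respectively,
\[
\bigl((R+2)\ind{S\geq w},\,R\bigr),\qquad
\bigl(R,\,(R-2)\ind{S>w}\bigr),\qquad
\bigl(R(R+2),\,R(R-2)\bigr).
\]
Using $S=w+R$ on $\{S\geq w\}$, we obtain
\begin{align}
(n-w)\Pb(S\geq w)&=\Eb R^2+(w+1)\Eb R,\label{eq:one}\\
(n+w)\Pb(S>w)&=\Eb R^2+(w-1)\Eb R,\label{eq:two}\\
2n\,\Eb R&=\Eb R^3+w\,\Eb R^2.\label{eq:three}
\end{align}
Multiply \eqref{eq:one} by $(n+w)/2$ and \eqref{eq:two} by $(n-w)/2$, and add. The result is $(n^2-w^2)q(w)=n\Eb R^2+(n+1)w\Eb R$, that is,
\begin{equation}\label{eq:exact}
n^2=wT+ngr.
\end{equation}
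By Cauchy--Schwarz, $\Eb R^3\geq r^2\Eb R$, so \eqref{eq:three} gives $r(w+r)\leq2n$. As $ng\leq T$, it follows from \eqref{eq:exact} that $n^2\leq(w+r)T\leq2nT/r$. Hence $nr\leq2T$, and substituting this back into \eqref{eq:exact} gives $n^2\leq(w+2g)T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Let $Z\geq W$ be the two largest of $|S_1|,\ldots,|S_p|$, counted with multiplicity, and let $Z_j=\max_{l\neq j}|S_l|$. Then $\sum_j(Z-Z_j)=Z-W$, so
\[
\Eb(Z-W)=\Delta_p,\qquad\Eb W=M_p-\Delta_p.
\]
Every index $j$ attaining the maximum has $Z_j=W$. There is exactly one such index if $Z>W$, and there are at least two if $Z=W$. Consequently, for each possible value $w$,
\begin{align*}
(Z-W)\ind{W=w}&=\sum_{j=1}^p(|S_j|-w)_+\ind{Z_j=w},\\
\ind{W=w}&\leq\sum_{j=1}^p\Bigl(\ind{|S_j|>w}+\tfrac12\ind{|S_j|=w}\Bigr)\ind{Z_j=w}.
\end{align*}
Each $S_j$ is symmetric and independent of $Z_j$. Taking expectations, and using $\Pb(|S|=w)\leq2\Pb(S=w)$ in the second line, we find
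\[
\Eb\bigl[(Z-W)\ind{W=w}\bigr]=g(w)\cdot2p\,q(w)\Pb(Z_1=w)\geq g(w)\Pb(W=w).
\]
Summing over $w$ gives $\Eb g(W)\leq\Delta_p$. By Lemma~\ref{lem:overshoot} and Cauchy--Schwarz,
\begin{align*}
n^2&\leq\left(\Eb\sqrt{\bigl(W+2g(W)\bigr)\bigl(W+(n+1)g(W)\bigr)}\right)^2\\
&\leq\bigl(\Eb W+2\Delta_p\bigr)\bigl(\Eb W+(n+1)\Delta_p\bigr)
=(M_p+\Delta_p)(M_p+n\Delta_p).\qedhere
\end{align*}
\end{proof}

\appendix
\section{Proof of the Auxiliary Result}

\begin{proof}[Proof of Corollary~\ref{cor:equality}]
For $n=2$ we have $M_p/n=1-2^{-p}$, which gives equality at $p=1$ and $p=8$. Conversely, the first inequality in \eqref{eq:base} is strict unless $n=2$. For $p\geq2$, the bounds in Case~1 are strict unless $(n,p)=(2,8)$, and the bound in Case~2 is strict because $2p+1>2p$.
\end{proof}

\end{document}
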